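# HOW SMOOTH MUST A CONVEX OBJECTIVE BE TO EXTEND BEYOND ITS CONSTRAINT SET? SHARP BOUNDS FOR A COMPOSITE SPLIT ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Guan's composite algorithm for split convex optimization differentiates an objective, given on a set $C$, at points outside $C$. We determine when a convex extension of the objective makes this legitimate. Let $C$ be a convex body of diameter at most one in a Hilbert space of dimension at least two. Consider the convex functions on $C$ with Hessian at most $I$ whose derivative of order $k+1$ has modulus of continuity $\omega$. In the worst case over this class, the best Lipschitz constant for the gradient of a convex extension is of order $1+\log^+\Lambda$, where $\Lambda$ is the supremum of the ratio of $r^k\omega(r)$ to the modulus of convexity of $C$. The largest step size that is safe for the whole class, when convex extensions are used, has the reciprocal order. The constants depend only on $k$ and, for the step size, on the inradius. In $\mathbb R^d$, a Lipschitz Hessian guarantees a $C^{1,1}$ convex extension from a Euclidean ball, and no weaker modulus does so on any body. On a polytope even $C^\infty$ smoothness is insufficient, while real analyticity suffices on every body.*

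**Keywords:** split convex optimization, convex extension, modulus of convexity, inverse strongly monotone mapping, Hilbert spaces

**MSC2020:** 47H05, 65K15, 26B25, 52A41, 54C20

## 1. Introduction

In what follows, $H$ is a real Hilbert space of dimension at least two. We write $P_C$ for the projection onto a closed convex set $C$, and $J_\mu^B=(I+\mu B)^{-1}$ for the resolvent of a maximal monotone operator $B$. A mapping $T:C\to H$ is $\eta$-inverse strongly monotone if
$$\langle Tx-Ty,x-y\rangle\ge\eta\|Tx-Ty\|^2,\quad\forall x,y\in C.$$
A *convex extension* of $f:C\to\mathbb R$ is a convex function $F:H\to\mathbb R$ with $F=f$ on $C$. It is of class $C^{1,1}$ if $\nabla F$ is Lipschitz on $H$.

Split variational inequalities go back to Censor, Gibali and Reich [1], and split monotone inclusions to Moudafi [2]. Building on a scheme of Zheng and Liou [3], Guan [4] treated both problems at once. His application to optimization seeks a point of
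$$\Gamma=\{x\in\operatorname{argmin}_Cf\cap B_1^{-1}(0):\ Ax\in\operatorname{argmin}_Qg\cap B_2^{-1}(0)\}$$
by the iteration
$$\begin{cases}z_n=x_n-\beta A^*[Ax_n-P_Q(I-\alpha_2\nabla g)J_{\mu_2}^{B_2}Ax_n],\\ y_n=P_C(I-\alpha_1\nabla f)J_{\mu_1}^{B_1}[\gamma_nu+(1-\gamma_n)z_n],\\ x_{n+1}=(1-\lambda_n)x_n+\lambda_ny_n.\end{cases}\tag{1}$$
(Here and below, evident misprints in [4] are corrected.) Theorem 4.1 of [4] asserts strong convergence when $f:C\to\mathbb R$ is convex, $\nabla f$ is $1/L_f$-inverse strongly monotone and $\alpha_1\le 2/L_f$. However, the resolvent $J_{\mu_1}^{B_1}$ need not take values in $C$. To run (1) as a gradient method one must extend $f$, and the permitted step size then depends on the extension.

Azagra and Mudarra [5], and then Azagra, Le Gruyer and Mudarra [6], characterized the existence of a $C^{1,1}$ convex extension by a two-point inequality. Drori [7] showed that a smooth convex function on a half-plane may have no extension with the same Lipschitz constant.

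For higher smoothness, extension is known to be possible when the Hessian is positive definite on the boundary (Ghomi and Yan; see [8]). Azagra and Mudarra [8] obtained extensions under additional sign conditions $(CW^m)$ on the Taylor polynomials of the Hessian, with a loss of derivatives when $m$ is finite. They left open whether the loss is necessary for sets with nonempty interior.

We ask how much smoothness makes convexity on $C$ sufficient by itself. The answer depends on the shape of $C$: the modulus of smoothness of $\nabla f$ has to be dominated by the modulus of convexity of $C$. Theorem 3.1 proves this for every convex body, with matching bounds on the worst-case extension constant. Theorem 3.2 gives individual functions with no $C^{1,1}$ convex extension when a supporting hyperplane has high contact with $C$. Theorem 4.1 turns the bounds into the sharp order of the step size in (1).

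## 2. Preliminaries

A *convex body* is a bounded closed convex set with nonempty interior. We fix one, $C$, and normalize it by $\operatorname{diam}C\le1$. Fix also an integer $k\ge1$ and a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Put $\Omega(r)=r^k\omega(r)$. Then $\Omega$ is strictly increasing, $\Omega(r)\le r$, and
$$\theta^k\Omega(r)\le\Omega(\theta r)\le\theta^{k+1}\Omega(r)\qquad(\theta\ge1,\ \theta r\le1).\tag{2}$$

Let $\mathcal F=\mathcal F_{k,\omega}(C)$ consist of the continuous functions $f:C\to\mathbb R$ that are $C^{k+1}$ on $\operatorname{int}C$ and satisfy there
$$0\le\nabla^2f\le I,\qquad\|D^{k+1}f(x)-D^{k+1}f(y)\|\le\omega(\|x-y\|).$$
The gradient extends continuously to $C$. Since $I-2\nabla f$ is nonexpansive, $\nabla f$ is $1$-inverse strongly monotone. Thus every $f\in\mathcal F$ meets the hypothesis of [4, Theorem 4.1] with $L_f=1$. Define
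$$E=\sup_{f\in\mathcal F}\ \inf\{\operatorname{Lip}(\nabla F):F\text{ is a }C^{1,1}\text{ convex extension of }f\},$$
$$\Lambda=\sup_{x\ne y\in C}\frac{\Omega(\|x-y\|)}{\operatorname{dist}\big(\frac{x+y}2,H\setminus C\big)}.$$
Both may be infinite. For $\Omega(r)=r^p$, finiteness of $\Lambda$ means that $C$ is uniformly convex of power type $p$. We write
$$\Delta(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad\|b\|_a=\Big(\int_0^a\tau\,b(\tau)^2\,d\tau\Big)^{1/2}.$$

**Lemma 2.1.** ([6, Theorem 2.4]) *If $\|\nabla f(x)-\nabla f(y)\|^2\le2M\Delta(y,x)$ for all $x,y\in C$, then $f$ has a convex extension with $M$-Lipschitz gradient.*

The next lemma follows from equivalence of norms in finite dimension, after rescaling to $a=1$.

**Lemma 2.2.** *For each $m\ge0$ there is $\kappa_m$ such that, for all $a>0$ and all real polynomials $T(\tau)=\sum_{i\le m}c_i\tau^i$,*
$$\int_0^a|T|\le\sum_{i\le m}|c_i|a^{i+1}\le\kappa_m\|T\|_a.$$

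**Lemma 2.3.** (Cartan; see [9, Chapter II, Section D]) *Let $c_0,\dots,c_m$ be holomorphic near $\xi_0\in\mathbb C^n$. There are arbitrarily small closed polydiscs $U$ about $\xi_0$, each with a constant $K$, having the following property. If $h$ is holomorphic near $U$ and its germ at $\xi_0$ lies in the ideal generated by the $c_j$, then $h=\sum h_jc_j$ on $U$ with $\sup_U|h_j|\le K\sup_U|h|$.*

We call the data of (1), other than $C$, $f$ and $\alpha_1$, *admissible* if:

(i) $A:H\to H_2$ is bounded and linear, $Q\subset H_2$ is closed and convex, $B_1,B_2$ are maximal monotone, $u,x_0\in H$, and $\Gamma\ne\emptyset$;

(ii) $g$ is convex with $L_g$-Lipschitz gradient on all of $H_2$, $0<\alpha_2\le2/L_g$, $0<\beta<1/\|A\|^2$, and $\mu_1,\mu_2>0$;

(iii) $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, and $(\gamma_n-\gamma_{n-1})/\gamma_n\to0$;

(iv) $\lambda_n\in(0,1)$ and $0<\liminf\lambda_n\le\limsup\lambda_n<1$.

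**Lemma 2.4.** ([4, Theorem 3.1]) *Let $F$ be a convex extension of $f$ with $M$-Lipschitz gradient, and let $0<\alpha_1\le2/M$. For all admissible data, the sequence (1), with $\nabla F$ in place of $\nabla f$, converges strongly to $P_\Gamma u$.*

The cited theorem applies because $\nabla F$ and $\nabla g$ are inverse strongly monotone by the Baillon–Haddad theorem [10]. One step of its proof needs a repair, since the term $|\lambda_n-\lambda_{n-1}|$ in [4, (16)] is not controlled by the hypotheses. Put $d_n=\|y_n-x_n\|$. From [4, (15)] and $y_{n+1}-x_{n+1}=y_{n+1}-y_n+(1-\lambda_n)(y_n-x_n)$ we get
$$d_{n+1}\le(1-\lambda_n\gamma_{n+1})d_n+M_2|\gamma_{n+1}-\gamma_n|.$$
So $d_n\to0$ by [4, Lemma 2.6]. This gives [4, (17)], and the rest of that proof is unchanged.

## 3. Main results

All our lower bounds come from one construction. Its profile $1/(v-1)$ is borrowed from Moser's logarithmic test functions [11].

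**Lemma 3.1.** *There is $c_0=c_0(k)\in(0,1/2]$ with the following property. Let $o\in C$, and let $t$ be an affine function with $\|\nabla t\|=1$ and $t\ge0$ on $C$. For finitely or infinitely many $j=1,2,\dots$, let $e_j$ be unit vectors, and let $N_j\ge2$ and $\varepsilon_j,\ell_j>0$, with $\ell_{j+1}\le\ell_j/4$. Suppose that the segment $[o,o+2\ell_je_j]$ lies in $C$, that $t\le\varepsilon_j$ on it, and that*
$$\sum_jN_j^{k+2}\,\frac{\varepsilon_j}{\Omega(\ell_j)}\le c_0.\tag{3}$$
*Then there are $f\in C^{k+1}(H)$ with $f|_C\in\mathcal F$, points $p_j$ on these segments, and points $w_j$ with $\|w_j-p_j\|=32\varepsilon_j$, such that every convex extension $F$ of $f|_C$ satisfies*
$$F(w_j)-f(p_j)-\langle\nabla f(p_j),w_j-p_j\rangle\ge2^{-9}(\log N_j)\|w_j-p_j\|^2.\tag{4}$$
*If $\sum_jN_j^i\varepsilon_j\ell_j^{1-i}<\infty$ for every $i\ge2$, then $f\in C^\infty(H)$.*

*Proof.* Assume $o=0$, and write $\nu=\nabla t$ and $s=\|x\|$. By (3), $N_j\varepsilon_j/\ell_j\le1/2$. In particular $t(0)\le\varepsilon_j\le\ell_j$.

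*Step 1. Construction.* Fix a smooth nondecreasing $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. Dropping the index $j$, put
$$q(v)=\frac{\zeta(2N(v-1)-1)\,\zeta(3-v)}{v-1},\qquad\bar q(v)=\frac{2N\zeta'(2N(v-1)-1)}{v-1}$$
for $v>1$, and $q=\bar q=0$ for $v\le1$. These are smooth nonnegative functions supported in $[1+\frac1{2N},3]$, and $q'\le\bar q$. On $[1+1/N,2]$ we have $q=1/(v-1)$ and $\bar q=0$.

Let $\Psi,\Phi_1,\Phi_2$ vanish on $[0,1]$ and satisfy $\Psi'=q$, $\Phi_1''=q^2$ and $\Phi_2''=\bar q$. Set
$$\psi_j(s)=\varepsilon\Psi(s/\ell),\qquad\varphi_j(s)=\varepsilon^2\Phi_1(s/\ell)+4\varepsilon\ell\,\Phi_2(s/\ell),$$
$$f_j(x)=-t(x)\psi_j(\|x\|)+\varphi_j(\|x\|).$$
Finally, let $f_0=t^2/2+\sum_{j\ge1}f_j$ and $f=f_0/2$.

*Step 2. Smoothness.* Below, $K$ denotes constants that depend only on the order of differentiation. For $i\ge1$, the $i$th derivatives of $\Psi,\Phi_1,\Phi_2$ are bounded by $KN^i$. The derivatives of positive order of the norm are bounded on $\{\|X\|\ge1\}$, independently of $H$. Moreover, $\psi_j$ is constant outside $[\ell,3\ell]$, and $|t|\le4\ell$ when $s\le3\ell$. The chain rule therefore gives
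$$\|D^if_j\|\le KN_j^i\varepsilon_j\ell_j^{1-i}\quad\text{on }H,\qquad i\ge2.\tag{5}$$
Apply (5) with $i=k+1$ and $i=k+2$. Since $\omega(d)\ge\omega(\ell)\min\{1,d/\ell\}$, we obtain, for $d=\|x-y\|\le1$,
$$\|D^{k+1}f_j(x)-D^{k+1}f_j(y)\|\le KN_j^{k+2}\frac{\varepsilon_j}{\Omega(\ell_j)}\,\omega(d).$$
Each $f_j$ vanishes near $0$. Hence (3) and (5) show that the series converges in $C^{k+1}$ on bounded sets. For small $c_0$, they also give $\|\nabla^2f\|\le1$ and the required modulus for $D^{k+1}f$. The last assertion of the lemma follows from (5).

*Step 3. Convexity on $C$.* Put $a_j=\psi_j'$, $a=\sum a_j$, $\varphi=\sum\varphi_j$ and $\hat x=x/s$. For $x\ne0$, differentiation gives
$$\nabla^2f_0=(\nu-a\hat x)\otimes(\nu-a\hat x)+(\varphi''-a^2-ta')\,\hat x\otimes\hat x+\frac{\varphi'-ta}s\,(I-\hat x\otimes\hat x).\tag{6}$$
The supports of the $a_j$ are disjoint, so $a^2=\sum a_j^2$. If $x\in C$ and $s\in\operatorname{supp}a_j$, then $0\le t\le4\ell_j$. Using $q'\le\bar q$ and its consequence $q\le\Phi_2'$, we get
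$$\varphi_j''-a_j^2=\frac{4\varepsilon_j}{\ell_j}\,\bar q(s/\ell_j)\ge ta_j',\qquad\varphi_j'\ge4\varepsilon_jq(s/\ell_j)=4\ell_ja_j\ge ta_j.$$
Off the support of $a_j$ the same inequalities are trivial. So all three terms of (6) are nonnegative on $C$, and $f|_C\in\mathcal F$.

*Step 4. Growth outside $C$.* Fix $j$ and drop the index. Let
$$p=\ell(1+1/N)e,\qquad m=2\ell e,\qquad w=p-32\varepsilon\nu,\qquad\chi=\langle\nu,e\rangle.$$
On $[p,m]$ we have $a=\varepsilon/(s-\ell)\in[\varepsilon/\ell,1/2]$ and $\varphi''=a^2$. Since $0\le t\le\varepsilon$ on $[0,m]$, we also have $|\chi|\le\varepsilon/(2\ell)\le a/2$ and $t|a'|\le a^2$ on $[p,m]$. There, (6) gives
$$\nabla^2f_0\,e=(\chi-a)(\nu-ae)+t|a'|e.$$
Consequently,
$$\langle\nabla^2f_0\,e,e\rangle\le4a^2,\qquad-\langle\nabla^2f_0\,e,\nu\rangle\ge(a-\chi)(1-a\chi)-\frac{a^3}2\ge\frac a4.$$
Now integrate along $[p,m]$. We have $\int a\,ds=\varepsilon\log N$ and $\int(s-\ell)a^2\,ds=\varepsilon^2\log N$. Recalling that $f=f_0/2$, we find
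$$\Delta(p,m)=\int(s-\|p\|)\langle\nabla^2f\,e,e\rangle\,ds\le2\varepsilon^2\log N,\qquad-\langle\nabla f(m)-\nabla f(p),\nu\rangle\ge\frac\varepsilon8\log N.$$
Every convex extension $F$ lies above the tangent planes of $f$ at interior points of $C$, and hence, by continuity, above the one at $m$. So the left side of (4) is at least
$$\langle\nabla f(m)-\nabla f(p),w-p\rangle-\Delta(p,m)\ge2\varepsilon^2\log N=2^{-9}(\log N)\|w-p\|^2.\qquad\square$$

**Theorem 3.1.** *There is a constant $K_k$, depending only on $k$, such that for every $H$, $C$ and $\omega$ as above,*
$$K_k^{-1}(1+\log^+\Lambda)\le E\le K_k(1+\log^+\Lambda).$$
*In particular, $E<\infty$ if and only if $\Lambda<\infty$.*

*Proof. Upper bound.* Suppose that $\Lambda<\infty$. Take $f\in\mathcal F$ and distinct $x,y\in\operatorname{int}C$. Put
$$r=\|x-y\|,\qquad e=\frac{x-y}r,\qquad b(\tau)=\nabla^2f(y+\tau e)e,\qquad\sigma=\Delta(y,x)^{1/2}<1.$$
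Since $0\le\nabla^2f\le I$, we have $\|b\|^2\le\langle b,e\rangle$. Therefore
$$\int_0^r\tau\|b(\tau)\|^2d\tau\le\int_0^r\tau\langle b(\tau),e\rangle\,d\tau=\sigma^2.\tag{7}$$
We estimate $\nabla f(x)-\nabla f(y)=\int_0^rb$. If $\sigma=0$, it vanishes. Otherwise let
$$\theta=\max\{1,\Lambda\}^{1/k},\qquad\tau_0=\min\{r,\Omega^{-1}(\sigma)\},\qquad\tau_1=\min\{r,\theta\tau_0\}.$$

On $[0,\tau_0]$ we use the smoothness of $f$. For a unit vector $n$, let $T$ be the Taylor polynomial of degree $k-1$ of $\langle b,n\rangle$ at $0$. On this interval,
$$|\langle b,n\rangle-T|\le\tau_0^{k-1}\omega(\tau_0)\le\sigma/\tau_0.$$
Together with (7), this gives $\|T\|_{\tau_0}\le2\sigma$. By Lemma 2.2,
$$\Big\|\int_0^{\tau_0}b\Big\|\le(2\kappa_{k-1}+1)\sigma.\tag{8}$$

On $[\tau_0,\tau_1]$, the Cauchy–Schwarz inequality and (7) give
$$\int_{\tau_0}^{\tau_1}\|b\|\le\sigma\sqrt{\log\theta}.\tag{9}$$

On $[\tau_1,r]$ we use the shape of $C$, and claim that
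$$\Big\|\int_{\tau_1}^rb\Big\|\le\frac32\sigma.\tag{10}$$
If $\tau_1\ge r/2$, this follows as in (9). Otherwise $\tau_1=\theta\tau_0$ and $\Omega(\tau_0)=\sigma$. The point $m=y+\tau_1e$ is then the midpoint of a segment of length $2\tau_1$ in $C$. By (2),
$$\operatorname{dist}(m,H\setminus C)\ge\Omega(2\tau_1)/\Lambda\ge\sigma.$$
So $m+\sigma n\in C$ for every unit vector $n$. Arguing as in [7, Theorem 3.1], we compare the lower and upper bounds for $f$ at that point:
$$f(x)+\langle\nabla f(x),m+\sigma n-x\rangle\le f(m+\sigma n)\le f(m)+\sigma\langle\nabla f(m),n\rangle+\frac{\sigma^2}2.$$
Also $\Delta(m,x)=\int_{\tau_1}^r(\tau-\tau_1)\langle b,e\rangle\,d\tau\le\sigma^2$. Hence $\langle\nabla f(x)-\nabla f(m),n\rangle\le3\sigma/2$, which proves (10).

Adding (8)–(10), we obtain
$$\|\nabla f(x)-\nabla f(y)\|^2\le2M\Delta(y,x),\qquad M=\Big(2\kappa_{k-1}+\frac52\Big)^2+\frac{\log^+\Lambda}k.$$
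By continuity this holds on all of $C$. Lemma 2.1 yields a convex extension with $M$-Lipschitz gradient.

*Lower bound.* The function $\|x\|^2/2$ shows that $E\ge1$. Let $0<\Lambda'<\Lambda$. There are a segment $[o,o+2\ell e]\subset C$, with $\|e\|=1$, and a point outside $C$ at distance less than $\Omega(2\ell)/\Lambda'$ from its midpoint. Separating that point from $C$, we get an affine function $t\ge0$ on $C$, with unit gradient, whose value at the midpoint is less than $\Omega(2\ell)/\Lambda'$. By (2), on the whole segment,
$$t\le\varepsilon:=2^{k+2}\Omega(\ell)/\Lambda'.$$
Put
$$N=\tfrac12(c_0\Lambda')^{1/(k+2)}.\tag{11}$$
If $N\ge2$, then Lemma 3.1 applies to this single segment. A $C^{1,1}$ convex extension $F$ of the resulting function has $\nabla F=\nabla f$ on $C$, so (4) forces $\operatorname{Lip}(\nabla F)\ge2^{-8}\log N$. Letting $\Lambda'\uparrow\Lambda$ and using $E\ge1$ completes the proof. $\square$

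**Theorem 3.2.** *Let $o\in C$, and let $t$ be an affine function with unit gradient, $t(o)=0$ and $t\ge0$ on $C$. Suppose that*
$$\liminf_{x\to o,\ x\in C\setminus\{o\}}\frac{t(x)}{\Omega(\|x-o\|)}=0.\tag{12}$$
*Then there is $f\in\mathcal F$, the restriction of a function in $C^{k+1}(H)$, such that no convex extension of $f$ has a Lipschitz gradient near $o$. If $t$ vanishes on a nontrivial segment of $C$ issuing from $o$, then $f$ can be taken to be the restriction of a function in $C^\infty(H)$.*

*Proof.* Let $N_j=j+1$. By (12) and (2), there are points $o+2\ell_je_j\in C$ with $\ell_{j+1}\le\ell_j/4$ and
$$t(o+2\ell_je_j)\le\varepsilon_j:=c_02^{-j}N_j^{-k-2}\Omega(\ell_j).$$
Apply Lemma 3.1. Then $p_j,w_j\to o$ and $\log N_j\to\infty$, so (4) excludes a Lipschitz gradient near $o$.

In the second case, choose the points on the given segment and multiply $\varepsilon_j$ by $(\ell_j/N_j)^j$. The last condition of Lemma 3.1 then holds. $\square$

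The $C^\infty$ example cannot be made analytic. The proof uses the ideal of Taylor coefficients, as in Françoise and Yomdin [12].

**Proposition 3.1.** *Let $C\subset\mathbb R^d$ be a convex body. If $f$ is real analytic near $C$ and convex on $C$, then $f|_C$ has a $C^{1,1}$ convex extension.*

*Proof.* Normalize so that $\nabla^2f\le I$ on $C$. Let $\xi=(y,e,n)$ range over the compact set where $y\in C$ and $\|e\|=\|n\|=1$, and expand
$$b_\xi(\tau)=\langle\nabla^2f(y+\tau e)e,n\rangle=\sum_ic_i(\xi)\tau^i.$$
On a fixed complex neighbourhood of that set, the $c_i$ are holomorphic and satisfy $|c_i|\le K\varrho^{-i}$ for some $K,\varrho>0$. At each point, finitely many of them generate the same ideal of germs as all of them. Lemma 2.3 and compactness give $m$ and $K'$ such that
$$|c_i(\xi)|\le K'\varrho^{-i}\max_{j\le m}|c_j(\xi)|\quad\text{for all }i\text{ and }\xi.$$
Let $T$ be the Taylor polynomial of degree $m$ of $b_\xi$. For $a\le\min\{1,\varrho/2\}$, summing the tail and using Lemma 2.2 gives $\sup_{[0,a]}|b_\xi-T|\le K''\|T\|_a$. Choose $r_0\le\min\{1,\varrho/2\}$ with $K''r_0\le1/2$. For $a\le r_0$ we then have $\|T\|_a\le2\|b_\xi\|_a$, and so
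$$\int_0^a|b_\xi|\le(2\kappa_m+1)\|b_\xi\|_a.$$
In the notation of (7), apply this with $a=\min\{r,r_0\}$ and treat $[a,r]$ as in (9). We get
$$\|\nabla f(x)-\nabla f(y)\|\le\Big(2\kappa_m+1+\sqrt{\log(1/r_0)}\Big)\sigma,$$
and Lemma 2.1 applies. $\square$

For $s>1$, we say that $\nabla f$ is *of class $C^s$* if a positive multiple of $f$ belongs to $\mathcal F_{k,\omega}$ with $k=\lceil s\rceil-1$ and $\omega(r)=r^{s-k}$. For integer $s$ this is the usual class $C^{s-1,1}$. The following statements are invariant under dilation of $C$.

**Corollary 3.1.** *Let $C\subset\mathbb R^d$ be a convex body, where $d\ge2$.*

(i) *If $C$ is an $\ell_p$ ball with $2\le p<\infty$, then every convex function on $C$ with gradient of class $C^s$ has a $C^{1,1}$ convex extension if and only if $s\ge p$. In particular, a Lipschitz Hessian suffices on a Euclidean ball.*

(ii) *Whatever $C$ is, if $\omega(r)/r\to\infty$ as $r\to0$, then some function in $\mathcal F_{1,\omega}(C)$ has no $C^{1,1}$ convex extension.*

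(iii) *If $\partial C$ contains a segment, for instance if $C$ is a polytope, then some function in $C^\infty(\mathbb R^d)$ is convex on $C$ and its restriction to $C$ has no $C^{1,1}$ convex extension.*

*Proof.* (i) By Clarkson's inequality, the midpoint of a chord of length $r$ has distance at least $c(p,d)r^p$ from the complement. So $\Lambda<\infty$ for $s\ge p$. At $o=(1,0,\dots,0)$ in the unit ball, take $t=1-x_1$. The points $((1-v^p)^{1/p},v,0,\dots,0)$ satisfy $t\le v^p$, which gives (12) for $s<p$.

(ii) The largest ball in $C$ about a given interior point touches $\partial C$ at some $o$. A supporting hyperplane at $o$ is tangent to this ball. Hence $t(x)=\|x-o\|^2/(2R)$ on its sphere, where $R$ is its radius, and (12) holds.

(iii) Apply Theorem 3.2 to a supporting hyperplane at the midpoint of the segment. $\square$

**Remark 3.1.** These results compare with earlier work as follows.

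(i) The example in [7] excludes extensions with the same constant. Corollary 3.1 excludes every constant, even for $C^\infty$ data on a triangle, and identifies the smoothness at which the obstruction disappears on $\ell_p$ balls.

(ii) Theorem 3.1 needs neither a definite Hessian nor the sign conditions of [8]. For the Euclidean ball, sufficiency could also be reached by the method of [8], which adds a convex function vanishing on $C$. The argument above covers all bodies, with constants independent of the dimension.

(iii) Condition $(CW^2)$ of [8] only says that the Hessian is nonnegative on $C$. So for $m=2$, Corollary 3.1(ii) gives a negative answer, on every convex body in dimension at least two, to the question raised after [8, Theorem 1.3].

## 4. Application

We now return to the iteration (1). Assume that $C$ contains a closed ball with centre $c$ and radius $R>0$.

**Theorem 4.1.** *There is $K_0=K_0(k,R)$ such that the following statements hold.*

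(i) *If $0<\alpha_1(1+\log^+\Lambda)\le2/K_k$, then every $f\in\mathcal F$ has a $C^{1,1}$ convex extension for which (1) converges strongly to $P_\Gamma u$ for all admissible data.*

(ii) *If $\alpha_1(1+\log^+\Lambda)>K_0$, then there is $f\in\mathcal F$ with the following property. For every differentiable convex extension $F$ of $f$, there are admissible data for which (1), run with $\nabla F$, is a constant sequence outside $\Gamma$. These data may depend on $F$, and one can take $A=I$, $Q=H$, $B_2=0$, $g$ quadratic and $B_1$ the gradient of a quadratic.*

(iii) *Let $f$ be the function constructed in Theorem 3.2. For every $\alpha_1>0$, some linear perturbation of $f$ has the property in (ii).*

*Proof.* Part (i) follows from the extension constructed in Theorem 3.1 and Lemma 2.4. For (ii) and (iii) we proceed in three steps.

*Step 1. Fast growth produces a long step.* Suppose that $f\in\mathcal F$, $p\in C$, $f(p)=0$ and $\nabla f(p)=0$. Let $F$ be a differentiable convex extension, and let $w$ satisfy $0<\sigma:=\|w-p\|\le R/3$ and
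$$F(w)>\Big(\frac9{2R^2}+\frac{3(1+3/R)}{\alpha_1}\Big)\sigma^2.\tag{13}$$
We claim that $x^*=P_C(w-\alpha_1\nabla F(w))$ satisfies
$$\|x^*-p\|>2\|w-p\|.\tag{14}$$
If not, then $\|x^*-w\|\le3\sigma$. The ball of radius $3\sigma$ about $c'=p+(3\sigma/R)(c-p)$ lies in $C$, and $\|c'-p\|\le3\sigma/R$. Testing the projection inequality at $c'+x^*-w\in C$ gives
$$\alpha_1\langle\nabla F(w),w-c'\rangle\le\langle x^*-w,c'-w\rangle\le3\sigma^2(1+3/R).$$
By convexity, $F(w)\le f(c')+\langle\nabla F(w),w-c'\rangle$, and $f(c')\le9\sigma^2/(2R^2)$. This contradicts (13).

*Step 2. A long step produces a false stationary point.* Assume that $p$ minimizes $f$ on $C$, that $w\ne p$, and that (14) holds. Translate so that $p=0$. Choose a unit vector $n$ with
$$x^*-2\langle x^*,n\rangle n=\|x^*\|\,w/\|w\|.$$
Take $A=I$, $Q=H$, $B_2=0$, $g(x)=\langle x,n\rangle^2/2$, $\alpha_2=2$, $\beta=3/4$ and $\mu_1=\mu_2=1$. The first line of (1) sends $x^*$ to
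$$z^*=\frac14x^*+\frac34\|x^*\|\frac w{\|w\|}.$$
By (14), $\langle z^*,w\rangle\ge\|x^*\|\|w\|/2>\|w\|^2$. Thus $h=z^*-w$ satisfies $\langle h,w\rangle>0$, and
$$B_1=I-\frac{w\otimes w}{\|w\|^2}+\frac{h\otimes h}{\langle h,w\rangle}$$
is bounded, self-adjoint and positive definite, with $B_1w=h$. Hence $\Gamma=\{0\}$ and $J_1^{B_1}z^*=w$. Take $u=z^*$ and $x_0=x^*$. For any choice of $\gamma_n$ and $\lambda_n$, induction gives $x_n=x^*\notin\Gamma$ for all $n$.

*Step 3. Choice of $f$.* If $\alpha_1>3$, take $f=\|\cdot-c\|^2/2$, $p=c$, and $w\ne c$ close to $c$. Then $x^*-p=(1-\alpha_1)(w-p)$, so (14) holds.

If $\alpha_1\le3$ and $K_0\ge6$, the hypothesis of (ii) lets us choose $\Lambda'<\Lambda$ with $\log\Lambda'\ge K_0/(2\alpha_1)$. For large $K_0$, the number $N$ in (11) satisfies
$$\log N\ge\frac{K_0}{4(k+2)\alpha_1}.$$
Take $f,p,w$ from the proof of the lower bound in Theorem 3.1, and subtract from $f$ its tangent plane at $p$. By (3), $\sigma=32\varepsilon\le32N^{-3}$. If $K_0$ is large in terms of $k$ and $R$, then $\sigma\le R/3$, and (4) implies (13) for every convex extension. Steps 1 and 2 now prove (ii).

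For (iii), use $p_j,w_j$ with $j$ large in the same way. $\square$

**Remark 4.1.** The step $\alpha_1=1$ is allowed by [4, Theorem 4.1] for every $f\in\mathcal F$. So if $\nabla f$ outside $C$ is read as the gradient of a convex extension, that theorem fails for some $C^\infty$ objective on a triangle, whichever differentiable convex extension is chosen.

Our lower bounds concern this reading only. One may instead extend the nonexpansive mapping $I-2\nabla f$ by the Kirszbraun–Valentine theorem [10]. This gives a $1$-inverse strongly monotone field on $H$, to which [4, Theorem 3.1] applies, but the field need not be a gradient.

## 5. Conclusions

For every convex body, we have found the worst-case cost of extending a convex function of prescribed smoothness, up to a factor depending only on $k$. It is the logarithm of the largest ratio between the modulus of smoothness of the gradient and the modulus of convexity of the body. Up to constants that also depend on the inradius, its reciprocal is the largest step size that makes the composite algorithm reliable on the whole class when convex extensions are used.

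When $\Lambda=\infty$, the extension constants are always unbounded. We have produced a single nonextendable function only under the contact condition (12), and we do not characterize all bodies that carry such a function.
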